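\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\II}{\mathbb{I}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\Oct}{\mathrm{Oct}}
\newcommand{\med}{\operatorname{med}}
\newcommand{\step}{\operatorname{step}}
\newcommand{\size}{\operatorname{size}}

\begin{document}

\title{Exact Extensions of Difference-Bound Matrices:\\
A Quadratic-or-Exponential Gap\\ for Symmetric Integer Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper studies the numerical abstract domains that contain the Difference-Bound Matrices (DBMs) and, like them, have an exact intersection and an exact forget operator. Abstract elements may be arbitrary sets: we do not assume linearity, convexity or definability.

Over the integers, suppose that the domain is symmetric, that is, stable under changing the signs of all variables at once. For $n$ variables with $B$ values each, its worst-case encoding size is then either $\Theta(n^2\log B)$ or exponential in $n$ or in $\log B$. The first case occurs exactly when the domain is contained in a domain of \emph{periodic octagons}, which has a cubic-time closure. Without symmetry, the only further possibility is stability, up to a bounded error, under point-wise minimum or under point-wise maximum.

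Over the rationals and reals we work up to limits of bounded elements. We list all the symmetric, scale-invariant domains. They are the two-variable inequalities with slopes in a closed subgroup of $\RR^*$, the convex sets, and three non-convex families. Without these two assumptions, if the two-variable elements have finite VC dimension, then the domain consists of octagons, or of DBMs with one-sided bounds on finitely many positive linear forms.
\end{abstract}

\section{Introduction}

A static analyzer can only discover invariants that its abstract domain can express, and a more expressive domain usually costs more. Min\'e's DBM domain \cite{dbm} stores constraints $(x-y\le c)$ and $(\pm x\le c)$ on $n$ variables in $\mathcal{O}(n^2)$ numbers. Two of its operators lose no information: intersection, and the forget operator, which eliminates a variable. Its exact guards and assignments can be built from these two. Min\'e's paper ends by calling for richer domains that remain cheaper than polyhedra.

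Several such domains have been designed since. In this paper we ask the converse question: \emph{which extensions of DBMs keep these two operators exact, and how small can their elements be?} We call such an extension an \emph{exact domain}.

\subsubsection{Previous and Related Work.}
Over the rationals, the best-known exact domains are octagons \cite{oct}, logahedra \cite{log}, two-variable inequalities \cite{tvpi} and polyhedra \cite{poly}. Min\'e's SAS'02 paper \cite{graph} gives sufficient conditions for constraints $(x-y\in C)$ to admit a shortest-path closure. Seidl, Erhard, Tilscher and Schwarz \cite{seidl} give a general construction of domains from two-variable constraints. These works construct domains and do not show that others are impossible.

In constraint satisfaction, a family stable under conjunction and projection is called a relational clone, and is studied through the operations that preserve its members. We borrow this method. Post \cite{post} classified the Boolean clones. On any finite universe, Berman et al.\ \cite{few} characterized the families whose $n$-ary members have encodings of polynomial size. This is the closest analogue of our gap theorem, but it does not address the dependence on the range $B$. Over the integers, Bodirsky, Martin and Mottet \cite{temporal} classified the complexity of the constraint languages definable in $(\ZZ,<)$.

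Jeavons, Cohen and Cooper \cite{jcc} and Jeavons and Cooper \cite{jc} described sets closed under a majority operation and under maximum, and Bodirsky and Mamino \cite{tropical} treated max-closed semilinear sets. Kimura, Makino, Yamada and Yoshizumi \cite{kimura} proved that the integer octagons are the sets closed under the median and a directed midpoint. Their result characterizes one given domain, whereas we have to find the operations starting from an unknown domain.

\subsubsection{Our Contribution.}
We prove three classification results.
\begin{itemize}
\item A symmetric exact domain over $\ZZ$ contains every finite set of integers, or contains every Boolean relation, or consists of periodic octagons (Theorem~\ref{thm:int}). Its encoding size is therefore quadratic or exponential. Symmetry is automatic for exact domains that contain the octagons, and the theorem also describes what can happen without it.
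\item Over $\QQ$ and $\RR$, we give the complete list of symmetric, scale-invariant exact domains, up to limits of bounded elements (Theorem~\ref{thm:list}).
\item We determine the form of these limits for every exact domain whose two-variable elements have finite VC dimension (Theorem~\ref{thm:vc}).
\end{itemize}
Domains that do not contain DBMs, such as intervals, and domains with an approximate forget operator are outside the scope of these results.

Section 2 gives the definitions and two lemmas in the spirit of \cite{jcc,jc,post}. Section 3 presents periodic octagons. Sections 4, 5 and 6 prove the three results, and Section 7 lists what remains open.

\section{Exact Domains}

Let $\II$ be $\ZZ$, $\QQ$ or $\RR$. A \emph{difference constraint} has the form $(x-y\le c)$ or $(\pm x\le c)$ with $c\in\II$. By a DBM we mean a set defined by finitely many of them. Unless otherwise stated, distances are taken in the maximum norm. The operations $\min$, $\max$ and $\med$ (the median of three numbers) act on points coordinate by coordinate.

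\begin{definition}
An \emph{exact domain} over $\II$ is a collection $\DD$ of subsets of the spaces $\II^n$, $n\ge1$, called \emph{elements}. It contains all DBMs and is stable under permuting variables, adding an unconstrained variable, intersection, and projection along a variable. It is \emph{symmetric} if $S\in\DD$ implies $-S\in\DD$.
\end{definition}

Equivalently, every set defined from elements and difference constraints by $\wedge$ and $\exists$ is an element. In particular, translates and thickenings $S+[-r,r]^n$ of elements are elements. DBMs are symmetric, by transposition. So is every exact domain containing $(x+y=0)$, since this relation lets us negate each variable.

\subsubsection{Size.}
For $\II=\ZZ$ we put
\[
\size_\DD(n,B)=\log_2\#\{S\in\DD \mid S\subseteq\{0,\dots,B-1\}^n\}.
\]
Up to rounding, this is the worst-case length of the best encoding of these elements, whatever the data structure. We call $\DD$ \emph{succinct} if its size is bounded by a polynomial in $n$ and $\log B$.

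\subsubsection{Conflicts.}
A \emph{literal} $\ell$ is $x_i$ or $-x_i$, and has sign $+$ or $-$ accordingly. A \emph{bound} is a condition $(\ell\le c)$. It is an upper bound if $\ell$ has sign $+$ and a lower bound otherwise. A \emph{conflict} of a set $S$ is a finite set of bounds that has no common solution in $S$ and is minimal for inclusion. Its \emph{type} is $(u,l)$ if it has $u$ upper and $l$ lower bounds. By minimality, each bound of a conflict has a \emph{witness}: a point of $S$ satisfying all the other bounds.

\begin{lemma}\label{lem:conflict}
Let $S\subseteq\II^n$.
\begin{enumerate}
\item Every $z\notin S$ satisfies all the bounds of some conflict of $S$.
\item $S$ is closed under $\med$ if and only if every conflict has at most two bounds.
\item $S$ is closed under $\min$ (resp.\ $\max$) if and only if no conflict has two upper (resp.\ lower) bounds.
\end{enumerate}
\end{lemma}
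\begin{proof}
For 1, shrink the set of $2n$ bounds that defines $\{z\}$.

A bound holds at $\med(p,q,r)$ exactly when it holds at two or more of $p,q,r$. So the median of the witnesses of three bounds satisfies the whole conflict, and lies outside $S$. Conversely, if $\med(p,q,r)$ satisfies two bounds, one of $p,q,r$ satisfies both. With 1, this proves 2.

For 3, a lower bound holds at $\min(p,q)$ exactly when it holds at both points, and an upper bound exactly when it holds at one of them at least. The same argument applies. \qed
\end{proof}

\subsubsection{Boolean Clauses.}
A type $(u,l)$ is \emph{available} in a family of sets if the family contains the subset of $\{0,1\}^{u+l}$ defined by $b_1\vee\dots\vee b_u\vee\neg b_{u+1}\vee\dots\vee\neg b_{u+l}$.

\begin{lemma}\label{lem:bool}
Let $\mathcal{F}$ contain $\{0,1\}$ and be stable under definitions by $\wedge$, $\exists$ and difference constraints in which all variables are bounded. Suppose that the types of the conflicts of its non-empty members are available. Then $\mathcal{F}$ contains every subset of every $\{0,1\}^n$, or one of $\med$, $\min$, $\max$ preserves all its members. If $\mathcal{F}$ is symmetric, the second alternative implies that $\med$ does.
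\end{lemma}
\begin{proof}
Suppose that none of the three operations preserves all members. By Lemma~\ref{lem:conflict}, after fixing some variables, we obtain the clauses $b\vee b'$ and $\neg b\vee\neg b'$ and some clause with three literals. The first two define negation. So we have all clauses with three literals, and with auxiliary variables these define every Boolean relation. In a symmetric family, $\min$ preserves all members if and only if $\max$ does, and $\med$ is a composition of the two. \qed
\end{proof}

\section{Periodic Octagons}

In this section and the next, $\II=\ZZ$. Fix an integer $w\ge1$ and put $X_{i,r}=\lfloor(x_i+r)/w\rfloor$ for $0\le r<w$.

\begin{definition}
$\Oct_w$ is the collection of sets defined by finitely many constraints $(\pm X_{i,r}\pm X_{j,s}\le c)$ with $c\in\ZZ$. The two terms may coincide.
\end{definition}

$\Oct_1$ is the integer octagon domain. We have $\lfloor(-x_i+r)/w\rfloor=-X_{i,w-1-r}$. So, for any literal $\ell$ and integer $c$, both $\lfloor(\ell+c)/w\rfloor$ and $\lceil(\ell+c)/w\rceil$ have the form $\pm X_{i,r}$ plus an integer constant.

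\subsubsection{Step Operators.}
For $a,b\in\mathbb{N}\cup\{\infty\}$ we define
\[
\step_{a,b}(p,q)_i=\med(p_i-b,\;q_i,\;p_i+a),\qquad \step_w=\step_{w,w}.
\]
This moves $p$ towards $q$, raising a coordinate by at most $a$ and lowering it by at most $b$.

\begin{theorem}\label{thm:oct}
A set $S\subseteq\ZZ^n$ belongs to $\Oct_w$ if and only if it is closed under $\med$ and $\step_w$. Consequently, $\Oct_w$ is a symmetric exact domain.
\end{theorem}
\begin{proof}
Consider a constraint $Y+Y'\le c$, where $Y$ and $Y'$ have the form $\pm X_{i,r}$. Each term is monotone in one variable, so it commutes with $\med$. Among three points, one has both $Y$ and $Y'$ at least equal to their medians. So $\med$ preserves the constraint.

Next, $Y(\step_w(p,q))=\med(Y(p)-1,Y(q),Y(p)+1)$, and likewise for $Y'$. If the step increases $Y+Y'$, then neither term decreases, so neither ends above its value at $q$. So $\step_w$ preserves the constraint too.

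Conversely, let $S\ne\emptyset$ be closed under both operations, and let $z\notin S$. By Lemma~\ref{lem:conflict}, $z$ satisfies a conflict with one or two bounds. For one bound $(\ell\le c)$, the constraint $2\lceil(\ell-c)/w\rceil\ge1$ holds on $S$ and fails at $z$. For two bounds $(\ell\le c)$ and $(\ell'\le c')$, we claim that $S$ satisfies
\[
\lceil(\ell-c)/w\rceil+\lceil(\ell'-c')/w\rceil\ge1,
\]
which also fails at $z$. Suppose that it fails at $p\in S$. The two terms cannot both be non-positive at $p$, so, say, the first is $k\ge1$ and the second is at most $-k$. Take $q\in S$ with $\ell(q)\le c$ and make $k$ steps from $p$ towards $q$. This brings $\ell$ to at most $c$ and raises $\ell'$ by at most $kw$. We reach a point of $S$ that satisfies the conflict, which is impossible.

Thus $S$ is defined by the constraints that hold on it. There are finitely many left members, and we keep the tightest constraint for each.

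Finally, both operations preserve difference constraints, because they are monotone and commute with translations. Closure under an operation is preserved by $\wedge$ and $\exists$. Symmetry is clear from the definition. \qed
\end{proof}

\subsubsection{Closure and Cost.}
The map $x_i\mapsto(X_{i,0},\dots,X_{i,w-1})$ is a bijection from $\ZZ$ onto the DBM $X_{i,0}\le\dots\le X_{i,w-1}\le X_{i,0}+1$. Elements of $\Oct_w$ therefore correspond to the integer octagons in $wn$ variables that satisfy these chains. The tight closure of Bagnara, Hill and Zaffanella \cite{tight} tests an integer octagon in $m$ variables for emptiness, and computes its tightest constraints, in $\mathcal{O}(m^3)$ arithmetic operations. So $\Oct_w$ has an $\mathcal{O}(w^2n^2)$ representation and an $\mathcal{O}(w^3n^3)$ closure. By Theorem~\ref{thm:oct}, it expresses octagons together with any condition on the residue of a single variable modulo $w$.

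\section{Integer Domains}

We call $\DD$ \emph{one-sided} if there is a constant $C$ such that every element containing two points $p,q$ has a point within distance $C$ of $\min(p,q)$, or if the same holds with $\max$ throughout. A one-sided domain cannot express both $(x+y\le0)$ and $(x+y\ge0)$.

\begin{theorem}\label{thm:int}
Every exact domain $\DD$ over $\ZZ$ has at least one of these properties:
\begin{enumerate}
\item $\DD$ contains every finite subset of $\ZZ$.
\item $\DD$ contains every subset of $\{0,1\}^n$, for every $n$.
\item $\DD\subseteq\Oct_w$ for some $w\ge1$.
\item $\DD$ is one-sided.
\end{enumerate}
If $\DD$ is symmetric and has neither property 1 nor property 2, then $\DD\subseteq\Oct_w$, where $w$ is the largest distance between consecutive points of a one-variable element.
\end{theorem}

The proof measures how much the domain can amplify a change in one variable. Unbounded amplification in both directions cuts arbitrary holes. Otherwise, the largest amplification is the length of a step that preserves every element.

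\subsubsection{Forcing.}
We say that $u\in\ZZ$ \emph{forces} $v\in\ZZ$ if some two-variable element contains $(0,0)$ and $(u,v)$ but no point $(0,y)$ with $y\ne0$. Let $F(u)$ be the set of integers forced by $u$.

Forcing is transitive, by composition of relations. The DBMs $(0\le y\le x)$ and $(x\le y\le0)$ show that $u$ forces every integer between $0$ and $u$. Hence $F(u)$ is an interval containing $0$ and $u$. We write it $[-a,b]$, with $a,b\in\mathbb{N}\cup\{\infty\}$.

\begin{lemma}\label{lem:step}
If $F(u)=[-a,b]$, then every element is closed under $\step_{a,b}$.
\end{lemma}
\begin{proof}
Let $p,q\in S\in\DD$, $r=\step_{a,b}(p,q)$ and $d=p-r$. Each $d_i$ is in $F(u)$. Let $R_i$ be an element showing this. Put $\sigma_i=1$ if $p_i\ge q_i$ and $\sigma_i=-1$ otherwise, so that $\sigma_iq_i\le\sigma_ir_i\le\sigma_ip_i$.

Among the points of $S$ in the box spanned by $q$ and $r$, choose $q'$ minimizing $\sum_i|q'_i-r_i|$. Suppose that $q'_j\ne r_j$ for some $j$. Define the element $R(t,y)$ by
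\[
\exists x,s:\ x\in S\ \wedge\ y=x_j-q'_j\ \wedge\
\bigwedge_i\Big(R_i(t,s_i)\ \wedge\ \sigma_iq'_i\le\sigma_ix_i\le\sigma_i(r_i+s_i)\Big).
\]
It contains $(0,0)$, with $x=q'$ and $s=0$. It contains $(u,p_j-q'_j)$, with $x=p$ and $s=d$. If $t=0$, then $s=0$, so $x$ lies in the box spanned by $q'$ and $r$. By minimality $x=q'$, and $y=0$. Hence $p_j-q'_j\in F(u)$.

But $q'_j\ne r_j$ implies $q_j\ne r_j$, so the step has its full length in coordinate $j$. If $\sigma_j=1$, then $p_j-q'_j>d_j=b$. If $\sigma_j=-1$, then $p_j-q'_j<d_j=-a$. Both are impossible, so $r=q'\in S$. \qed
\end{proof}

\begin{lemma}\label{lem:hole}
If $B\in F(1)$ and $-B\in F(-1)$, then $\{0,B\}\in\DD$. If this holds for all $B>0$, then $\DD$ contains every finite subset of $\ZZ$.
\end{lemma}
\begin{proof}
Let $R$ and $R'$ be elements showing the two forcings. The formula
\[
\exists t:\ 0\le t\le1\ \wedge\ R(t,y)\ \wedge\ R'(t-1,y-B)
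\]
defines $\{0,B\}$. For $B\ge2$, the element $\{0,B\}+[0,B-2]$ is the interval $[0,2B-2]$ without its midpoint. By intersecting an interval with long enough translates of such sets, we can remove any of its points. \qed
\end{proof}

\begin{lemma}\label{lem:side}
If every element is closed under $\step_{a,b}$ with $a\ne b$, then $\DD$ is one-sided.
\end{lemma}
\begin{proof}
Assume $a<b$, the other case being dual. Let $p,q\in S$. Start from $z=p$ and repeatedly make one step towards $p$ followed by one step towards $q$. The point $z$ stays in $S$ and in the box spanned by $p$ and $q$. In each coordinate, one of the two steps raises $e=z_i-\min(p_i,q_i)$ by at most $a$, and the other lowers it by $b$ or to $0$. So one round replaces $e$ by at most $\max(e-(b-a),a)$. Eventually $z$ is within distance $a$ of $\min(p,q)$. \qed
\end{proof}

\begin{lemma}\label{lem:avail}
The type of every conflict of a non-empty element is available in $\DD$.
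\end{lemma}
\begin{proof}
Let $(\ell_j\le c_j)_{j\le k}$ be a conflict of $S$. Let $U$ be the set of $t\in\ZZ^k$ such that some $x\in S$ satisfies $\ell_j(x)\le t_j$ for all $j$. It is upward closed and does not contain $c$. The witnesses show that it contains $c+Me_j$ for all $j$ when $M$ is large, where $e_j$ is the $j$-th unit vector. So there is a maximal $t\ge c$ outside $U$. For $\beta\in\{0,1\}^k$ we then have $t+\beta\in U$ if and only if $\beta\ne0$.

Write $\beta_j=b_j$ for an upper bound and $\beta_j=1-b_j$ for a lower bound. Each condition $\ell_j(x)\le t_j+\beta_j$ becomes a difference constraint on $b_j$ and a coordinate of $x$. Eliminating $x\in S$ gives the clause. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:int}]
Suppose that properties 1 and 2 fail. By Lemma~\ref{lem:hole}, for $u=1$ or $u=-1$, the interval $F(u)=[-a,b]$ has a finite non-zero end point. By Lemma~\ref{lem:step}, all elements are closed under $\step_{a,b}$. If $a\ne b$, Lemma~\ref{lem:side} gives property 4. Otherwise $a=b=w$ with $1\le w<\infty$. By Lemmas~\ref{lem:avail} and~\ref{lem:bool}, one of $\med$, $\min$, $\max$ preserves all elements. The first gives property 3 by Theorem~\ref{thm:oct}, and the other two give property 4.

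Now let $\DD$ be symmetric, and write $F(1)=[-a,w]$. Then $F(-1)=[-w,a]$, and $w$ is finite by Lemma~\ref{lem:hole}. If $a\ge1$, transitivity gives $F(-1)\subseteq F(1)$, so $a=w$. If $a=0$, all elements are closed under $\step_{0,w}$ and $\step_{w,0}$, and making these two steps towards the same point amounts to $\step_w$. In both cases $\step_w$ preserves all elements. So does $\med$, by Lemmas~\ref{lem:avail} and~\ref{lem:bool}. Hence $\DD\subseteq\Oct_w$.

Closure under $\step_w$ bounds the distance between consecutive points by $w$, and $\{0,w\}\in\DD$ by Lemma~\ref{lem:hole}. \qed
\end{proof}

\subsubsection{The Size Gap.}
Counting elements gives the following consequence.

\begin{corollary}\label{cor:gap}
Let $\DD$ be a symmetric exact domain over $\ZZ$.
\begin{enumerate}
\item If $\DD\subseteq\Oct_w$ for some $w$, then $\size_\DD(n,B)=\Theta(n^2\log B)$ for $n,B\ge2$, with constants depending on $w$.
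\item Otherwise, $\size_\DD(1,B)=B$ for all $B$, or $\size_\DD(n,2)=2^n$ for all $n$.
\end{enumerate}
If $\DD$ is succinct and its one-variable elements are intervals, then all its elements are octagons.
\end{corollary}
\begin{proof}
A non-empty element of $\Oct_w$ in $\{0,\dots,B-1\}^n$ is determined by the maxima of $\mathcal{O}(w^2n^2)$ left members, each of which takes $\mathcal{O}(B)$ values.

For the lower bound, split the variables into two halves $(x_i)$ and $(y_j)$, and impose $x_i-y_j\le c_{ij}$ with arbitrary $c_{ij}\in\{0,\dots,B-1\}$. Each constraint is attained: take $x_i=c_{ij}$, $y_j=0$, the other $x$'s equal to $0$ and the other $y$'s equal to $B-1$. This gives $B^{\lfloor n^2/4\rfloor}$ distinct DBMs. The rest follows from Theorem~\ref{thm:int}. \qed
\end{proof}

For instance, \emph{no} succinct exact domain over $\ZZ$, symmetric or not, contains any of the relations
\[
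y=2x,\qquad z=x+y,\qquad x\ne y,\qquad x\equiv y\pmod 2 .
\]
Each is stable under a global change of signs, so it generates a symmetric exact domain. None belongs to any $\Oct_w$. For the first, one step from $(0,0)$ towards $(w,2w)$ gives $(w,w)$. For the others, take the median of $(1,0,1),(0,1,1),(0,0,0)$, of $(0,1),(1,0),(1,2)$, and of $(0,0),(1,1),(0,2)$, respectively.

\section{Rational and Real Domains}

To leave aside differences such as that between strict and non-strict inequalities, we compare domains through their limits.

\subsubsection{Limit Domains.}
If $\II$ is $\QQ$ or $\RR$, put $t_k=1$ for all $k$. If $\II=\ZZ$, fix any positive sequence $t_k\to0$; this case is only used in Section 6. The \emph{limit domain} $\EE$ of $\DD$ consists of the empty set and the compact sets $K\subseteq\RR^n$ that are Hausdorff limits of $t_kS_k$ for some sequence $S_k\in\DD$. Over $\QQ$ and $\RR$, it contains the closure of every bounded element. We say that a closed set is \emph{locally in $\EE$} if its intersection with every compact box is in $\EE$.

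A family \emph{shatters} a finite set if its members cut out every subset of that set. Its \emph{VC dimension} is the supremum of the sizes of the sets that it shatters.

\begin{lemma}\label{lem:limit}
$\EE$ contains the bounded real DBMs and is stable under permutations, products, intersections and projections. The VC dimension of its two-variable members is at most that of the two-variable elements of $\DD$. Over $\QQ$ and $\RR$, it is also stable under Hausdorff limits and arbitrary intersections.
\end{lemma}
\begin{proof}
Permutations, products and projections commute with limits. Put $\rho_k=t_k$ over $\ZZ$ and $\rho_k=1/k$ otherwise. For each $z\in\RR^n$, fix $z^k\in\II^n$ with $t_kz^k$ within $\rho_k$ of $z$.

Let $K=\lim t_kS_k$. Thicken $S_k$ by a radius $r_k\in\II$ such that $t_kr_k$ tends to $0$ and exceeds $\rho_k$ plus the Hausdorff distance from $t_kS_k$ to $K$. The limit is unchanged, and now $z^k\in S_k$ for all $z\in K$. For $z\notin K$, we have $z^k\notin S_k$ when $k$ is large. So if $\EE$ shatters a finite set, then $\DD$ shatters the corresponding points $z^k$ for large $k$.

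Take such sequences for $K$ and $K'$, with $K\cap K'\ne\emptyset$. Then $S_k\cap S'_k$ contains $z^k$ for all $z\in K\cap K'$. By compactness, $t_k(S_k\cap S'_k)$ eventually lies in any given neighborhood of $K\cap K'$. So it converges to $K\cap K'$. The same argument applies to a non-empty bounded real DBM, after relaxing its constants by between $2\rho_k$ and $3\rho_k$ so that they lie in $t_k\II$.

When $t_k=1$, stability under limits is clear. A non-empty intersection of compact sets is the limit of a decreasing sequence of finite subintersections. \qed
\end{proof}

We may therefore use definitions by $\wedge$, $\exists$ and real difference constraints in $\EE$, as long as all variables are bounded.

\subsubsection{The List.}
We call $\DD$ \emph{scale-invariant} if $S\in\DD$ implies $tS\in\DD$ for every rational $t>0$. Let $\RR^*$ be the multiplicative group of non-zero reals. For a closed subgroup $\Gamma$ of $\RR^*$, let $\mathcal{T}_\Gamma$ consist of the compact sets that are intersections of possibly infinitely many half-spaces $(\pm x_i\le c)$ and $(\pm(x_i-\gamma x_j)\le c)$, with $\gamma\in\Gamma$.

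\begin{theorem}\label{thm:list}
Let $\DD$ be a symmetric, scale-invariant exact domain over $\QQ$ or $\RR$. Its limit domain is one of the following:
\begin{enumerate}
\item $\mathcal{T}_\Gamma$, for a closed subgroup $\Gamma$ of $\RR^*$;
\item all compact convex sets;
\item all compact sets closed under both $\min$ and $\max$;
\item all compact sets closed under $\med$;
\item all compact sets.
\end{enumerate}
Each of these occurs for some such domain over $\RR$.
\end{theorem}

The closed subgroups of $\RR^*$ are listed below, where $\lambda>1$.
\begin{center}
\begin{tabular}{l@{\qquad}l}
$\Gamma$ & $\mathcal{T}_\Gamma$\\ \hline
$\{1\}$ & DBMs \cite{dbm}\\
$\{\pm1\}$ & octagons \cite{oct}\\
$\pm\lambda^{\ZZ}$ & logahedra in base $\lambda$ (\cite{log} for $\lambda=2$)\\
$\lambda^{\ZZ}$, $(-\lambda)^{\ZZ}$ & logahedra with restricted signs\\
$\RR_{>0}$ & monotone two-variable inequalities\\
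$\RR^*$ & two-variable inequalities \cite{tvpi}
\end{tabular}
\end{center}
Case 2 is the limit domain of polyhedra. So, in the convex cases, the classical constructions and their variants in base and sign exhaust the possibilities.

\begin{proof}
$\EE$ is symmetric and, by taking limits, stable under all positive real dilations. We distinguish two cases.

\smallskip\noindent
\emph{First case: all non-empty one-variable members of $\EE$ are intervals.}
Let $p,q\in K\in\EE$ have midpoint $m$. The member $K\cap(2m-K)$ is non-empty and centrally symmetric about $m$. Its projection on $x_1$ is an interval symmetric about $m_1$, so it contains $m_1$. The slice $x_1=m_1$ is thus again a non-empty member, symmetric about $m$. Repeating this for each coordinate gives $m\in K$. As $K$ is closed, it is convex.

Let $N$ be the set of non-zero vectors $a$, in all dimensions, such that $(a\cdot x\le0)$ is locally in $\EE$. A non-empty member $K$ is the intersection of its thickenings, which are convex bodies in $\EE$. A convex body $K'$ is the intersection of its supporting half-spaces at the boundary points where the supporting hyperplane is unique \cite[Thm.~18.8]{rock}. Let $z$ be such a point, with outer normal $a$. As $t\to\infty$, the sets $t(K'-z)\cap[-M,M]^n$ converge to the part of $(a\cdot x\le0)$ in this cube. So $a\in N$. With Lemma~\ref{lem:limit}, this shows that $\EE$ consists exactly of the compact intersections of half-spaces with normals in $N$.

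We have $a\in N$ if and only if the hyperplane $(a\cdot x=0)$ is locally in $\EE$. One direction follows from symmetry. For the other, choose $j$ with $a_j\ne0$, and relax the value of $x_j$ in one direction by a difference constraint.

Let $\Gamma$ be the set of $\gamma\ne0$ such that $(y=\gamma x)$ is locally in $\EE$. Composition, exchange of variables and limits show that it is a closed subgroup of $\RR^*$. If no vector of $N$ has three non-zero coordinates, then $\EE=\mathcal{T}_\Gamma$.

Otherwise, fixing the other variables to $0$, some plane $(z=\alpha x+\beta y)$ with $\alpha\beta\ne0$ is locally in $\EE$. Fixing $y$ or $x$ to $0$ gives $\alpha,\beta\in\Gamma$, so we can define $(z=x+y)$. Addition defines every rational hyperplane, and limits give all the others. This is case 2 of the theorem.

\smallskip\noindent
\emph{Second case: some non-empty one-variable member is not an interval.}
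The end points of one of its gaps form a two-point member, so all two-point subsets of $\RR$ are members. If $g,h>0$ and $1/2<h/g<2$, then
\[
x\in\{0,g\}\ \wedge\ y\in\{0,h\}\ \wedge\ |x-y|\le|g-h|
\]
defines $\{(0,0),(g,h)\}$. By composition, we can define $y=Mb$ for a Boolean variable $b$ and any $M>0$.

Given bounds $(\ell_j\le c_j)$ and Boolean variables $b_j$, write $\beta_j=b_j$ for an upper bound and $\beta_j=1-b_j$ for a lower bound. The conditions
\[
\ell_j(x)\le c_j+M\beta_j\qquad\text{and}\qquad \ell_j(x)\ge c_j-M(1-\beta_j)
\]
are difference constraints on $Mb_j$ and a coordinate of $x$, so they are definable. We use them with $M$ large.

If the bounds form a conflict of a non-empty $K\in\EE$, then imposing the conditions of the first kind and eliminating $x\in K$ gives the clause $\beta\ne0$. So its type is available. Conversely, if the type of the bounds is available, then imposing the clause and the conditions of the second kind shows that $\bigvee_j(\ell_j\ge c_j)$ is locally in $\EE$.

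Now let $K$ be any non-empty compact set whose conflict types are all available. A point $z\notin K$ satisfies some conflict. By compactness, $K$ satisfies $\bigvee_j(\ell_j\ge c_j+\varepsilon)$ for some $\varepsilon>0$, and $z$ does not. So $K$ is an intersection of members of $\EE$. Hence $\EE$ consists of all compact sets whose conflict types are available.

If all types are available, we have case 5. Otherwise, by Lemma~\ref{lem:bool}, $\med$ preserves all members, so no type with three bounds or more is available. The types $(1,0)$, $(0,1)$ and $(1,1)$ always are, and by symmetry $(2,0)$ is available if and only if $(0,2)$ is. Lemma~\ref{lem:conflict} gives case 4 if they are, and case 3 if not.

\smallskip\noindent
\emph{All cases occur.}
For cases 2 to 5, take polyhedra, or all real sets closed under the stated operations. For case 1, take finite conjunctions of the constraints defining $\mathcal{T}_\Gamma$. As $\Gamma$ is a group, Fourier--Motzkin elimination stays in this family. Its limit domain contains $\mathcal{T}_\Gamma$. Conversely, if $K$ is a limit and $z\notin K$, a slightly thickened approximant contains $K$ but not $z$, and one of its constraints separates them. \qed
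\end{proof}

\section{Domains with Finitely Many Parameters}

We now drop both symmetry and scale invariance, and assume that the two-variable elements have finite VC dimension. This holds if there are finitely many constraint shapes on two variables, each with one free constant. It also holds if all two-variable elements are given by one fixed formula of polynomial inequalities with finitely many real parameters \cite{vc}. Nothing is assumed about the elements with more variables.

\begin{theorem}\label{thm:vc}
Let $\DD$ be an exact domain over $\ZZ$, $\QQ$ or $\RR$ whose two-variable elements have finite VC dimension, and let $\EE$ be a limit domain of $\DD$. Then one of the following holds:
\begin{enumerate}
\item Every member of $\EE$ is an octagon.
\item There are a sign $\epsilon$ and a finite set $A$ of linear forms with positive coefficients such that every member of $\EE$ is defined by finitely many difference constraints and constraints $(\epsilon\,a(x_{i_1},\dots,x_{i_k})\le c)$ with $a\in A$.
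\end{enumerate}
\end{theorem}

So a bound on two variables alone forces polynomially many linear constraints in every dimension. Let $d$ bound the VC dimension. By Lemma~\ref{lem:limit}, there is no set of $d+1$ points of the plane in which each point is the only one missed by some set locally in $\EE$. Indeed, intersections of these sets would shatter it.

\subsubsection{Profiles.}
Let $K\in\EE$ be non-empty, and let $\ell,\ell'$ be literals of signs $\sigma,\tau$. The function
\[
g(t)=\max\{\ell'(x)\mid x\in K,\ \ell(x)\le t\},\qquad t\ge t_0=\min_K\ell,
\]
is a \emph{$(\sigma,\tau)$-profile}. It is non-decreasing, right-continuous and eventually constant. In the coordinates $(X,Y)=(\sigma x,\tau y)$, the set $H=\{X\ge t_0,\ Y\le g(X)\}$ is locally in $\EE$, and so are its translates.

\begin{lemma}\label{lem:profile}
Every profile is concave and piecewise linear. The set $\Lambda_{\sigma\tau}$ of positive slopes of all $(\sigma,\tau)$-profiles is finite. Moreover, $\Lambda_{++}=\Lambda_{--}=\{1\}$, and if $\Lambda_{+-}$ and $\Lambda_{-+}$ are both non-empty, then both equal $\{1\}$.
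\end{lemma}
\begin{proof}
Suppose that $g$ lies strictly below its chord over some $[s_1,s_2]$ at some point. By right-continuity, we may assume that $s_1>t_0$ and that $g$ is continuous at $s_1$ and $s_2$. Let $g^-$ be the left limit of $g$, which is lower semi-continuous. For $\lambda$ near the slope of the chord, $g^-(t)-\lambda t$ attains its minimum on $[s_1,s_2]$ only at interior points. The minimizers move monotonically with $\lambda$, so the minimizer is unique for all but countably many $\lambda$. Choose such a $\lambda$, with minimizer $s$.

For small $\eta>0$, the points $P_k=(s+k\eta,\,g^-(s)+\lambda k\eta)$ with $0<|k|\le d$ lie strictly below the graph of $g^-$. Shift $P_{-d},\dots,P_d$ by $(-\theta,\theta)$ for a small $\theta>0$. Those with $k\ne0$ remain in $H$, while $P_0$ is outside $H$, since $g(s-\theta)\le g^-(s)$. Translates of $H$ then miss each of the shifted points $P_0,\dots,P_d$ alone, a contradiction. So $g$ is concave.

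Suppose that $(\sigma,\tau)$-profiles $g_0,\dots,g_d$ have distinct derivatives $\lambda_0,\dots,\lambda_d$ at some interior points. Among the points $Q_j=(-\lambda_j,-\lambda_j^2/2)$, the form $Y-\lambda_iX$ is largest only at $Q_i$. So some half-plane $Y\le\lambda_iX+c_i$ strictly separates the other points from $Q_i$. Translate the set $H$ of $g_i$ so that the point of differentiability moves to $(0,\eta c_i)$. For small $\eta$, it contains $\eta Q_j$ exactly when $j\ne i$. This is again a contradiction. So the slopes are finite in number, and profiles are piecewise linear.

A number $\lambda>0$ is therefore in $\Lambda_{\sigma\tau}$ if and only if some member of $\EE$ coincides with $(\tau y\le\lambda\sigma x)$ near the origin. Composing such members, restricted to small squares, and exchanging variables gives
\[
\Lambda_{\sigma\tau}\Lambda_{\tau\rho}\subseteq\Lambda_{\sigma\rho},\qquad
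\Lambda_{\sigma\tau}^{-1}=\Lambda_{-\tau,-\sigma}.
\]
The sets $\Lambda_{++}$ and $\Lambda_{--}$ are finite, contain $1$ and are closed under products, so they equal $\{1\}$. If $\lambda\in\Lambda_{+-}$ and $\mu\in\Lambda_{-+}$, then $\lambda\mu=\lambda^{-1}\mu=1$, so $\lambda=\mu=1$. \qed
\end{proof}

\begin{lemma}\label{lem:three}
Let a conflict of $K\in\EE$ contain distinct bounds $(\ell\le c)$ and $(\ell'\le c')$ of signs $\sigma$ and $-\tau$. Then $\Lambda_{\sigma\tau}\ne\emptyset$. If $\Lambda_{\sigma\tau}=\{1\}$, then:
\begin{enumerate}
\item apart from these two, the conflict has no bound of sign $\sigma$;
\item if the conflict has only these two bounds, then $\min_K(\ell+\ell')>c+c'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Intersect $K$ with the other bounds and take the profile $g$ of $\ell$ and $-\ell'$. The witnesses show that $g$ is defined at $c$ and eventually reaches $-c'$, whereas $g(c)<-c'$. So $g$ has a positive slope.

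If $\Lambda_{\sigma\tau}=\{1\}$, every $(\sigma,\tau)$-profile has the form $\min(t+\alpha,\beta)$. For $g$ we get $c+\alpha<-c'\le\beta$. In case 2, every $x\in K$ satisfies $-\ell'(x)\le g(\ell(x))\le\ell(x)+\alpha$, which gives the claim.

For 1, suppose that $(\ell''\le c'')$ is a third bound, of sign $\sigma$. Let $K'$ be the intersection of $K$ with the remaining bounds. For $s,t\ge0$, put
\[
f(s,t)=\max\{c'-\ell'(x)\mid x\in K',\ \ell(x)\le c+s,\ \ell''(x)\le c''+t\}.
\]
Then $f(0,0)=-m<0$, and $f\ge0$ as soon as one argument is large. Up to translation, $f$ is a $(\sigma,\tau)$-profile in each argument. This gives first $f(m/2,0)=-m/2$ and then $f(m/2,m/2)=0$.

The function $s\mapsto f(s,s)$ is also such a profile: add a variable $v$, in a large interval, with the difference constraints $\ell-c\le\sigma v$ and $\ell''-c''\le\sigma v$. Hence $f(m/2,m/2)=-m/2$, a contradiction. \qed
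\end{proof}

\subsubsection{From Two Variables to Many.}
We need one fact about convex functions.

\begin{lemma}\label{lem:sep}
Let $\Sigma\subset\RR$ be finite. Let $f:\RR^n\to\RR$ be continuous and, in each variable separately, convex and piecewise linear with slopes in $\Sigma$. Then $f$ is the maximum of finitely many affine functions with gradients in $\Sigma^n$.
\end{lemma}
\begin{proof}
We show by induction on $n$ that every $y$ admits $a\in\Sigma^n$ with $f(z)\ge f(y)+a\cdot(z-y)$ for $z$ near $y$. The case $n=0$ is trivial. Write $y=(y_1,\bar y)$. The function $f(\cdot,\bar y)$ has a constant slope $\theta$ on some interval $[y_1,y_1+3\eta]$. For $\bar z$ near $\bar y$, the average slopes of $f(\cdot,\bar z)$ on the first and last thirds of this interval are close to $\theta$. By convexity and the finiteness of $\Sigma$, its slope on the middle third equals $\theta$. Hence
\[
f(s,\bar z)\ge f(y_1+\eta,\bar z)+\theta(s-y_1-\eta)\quad\text{for all }s,
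\]
with equality at $y$. Apply the induction hypothesis to $f(y_1+\eta,\cdot)$ at $\bar y$.

It follows that $f$ is convex. Otherwise, on some segment, $f$ minus its chord has a positive maximum. At the leftmost maximizer, the local minorant forces this difference to be locally constant, which is absurd. So the local minorants are global, and we keep the largest one for each gradient. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:vc}]
Let $K\in\EE$ be non-empty. Suppose first that all four sets $\Lambda_{\sigma\tau}$ equal $\{1\}$. Among three bounds, two have the same sign, so Lemma~\ref{lem:three} excludes conflicts with three bounds or more. By Lemmas~\ref{lem:conflict} and~\ref{lem:three}, every point outside $K$ violates an octagonal constraint that holds on $K$. So $K$ is an octagon.

Otherwise, by Lemma~\ref{lem:profile}, and replacing $\EE$ by $-\EE$ if needed, $\Lambda_{+-}=\emptyset$. By Lemma~\ref{lem:three}, no conflict has two upper bounds. Since $\Lambda_{--}=\{1\}$, a conflict with one upper bound has at most one lower bound, and its solutions violate a difference constraint that holds on $K$. A point satisfying a conflict of lower bounds only is not below any point of $K$. Therefore $K$ is the intersection of a DBM with $\{y\mid\delta(y)\le0\}$, where
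\[
\delta(y)=\min_{x\in K}\ \max_i\,(y_i-x_i).
\]

We may assume $n\ge2$. Let $\Sigma=\{0,1\}\cup\{\lambda/(1+\lambda)\mid\lambda\in\Lambda_{-+}\}$. Fix $y$ and put
\[
L=\{(u,v)\mid\exists x\in K:\ u\le x_1-y_1\ \text{and}\ v\le x_i-y_i\ \text{for all }i\ge2\}.
\]
Up to a translation and the reflection of $u$, this is the set $H$ of a $(-,+)$-profile: add the variable $v$ to $K$, in a large interval, and use the literals $-x_1$ and $v$. By Lemma~\ref{lem:profile}, $L$ is a finite intersection of half-planes $\theta u+(1-\theta)v\le c_\theta$ with $\theta\in\Sigma$. Now $\delta(y+se_1)\le t$ if and only if $(s-t,-t)\in L$. Thus
\[
\delta(y+se_1)=\max_\theta\,(\theta s-c_\theta).
\]
The same holds in each coordinate, and $\delta$ is continuous.

By Lemma~\ref{lem:sep}, $\delta$ is a finite maximum of affine functions with gradients $a\in\Sigma^n$. Adding $t$ to all coordinates adds $t$ to $\delta$, so $\sum_ia_i=1$. Only finitely many sequences of positive numbers of $\Sigma$ have sum $1$. They give a finite set $A$ that depends neither on $K$ nor on $n$. \qed
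\end{proof}

\subsubsection{The Second Case Occurs.}
Take any finite set $A$ of positive forms, closed under deleting terms, and allow repeated variables. Conjunctions of difference constraints and constraints $(a(x_{i_1},\dots,x_{i_k})\le c)$, $a\in A$, form an exact domain over each of $\ZZ$, $\QQ$ and $\RR$.

Indeed, the only constraints that bound a variable $x$ from below have the form $(x\ge y+c)$ or $(x\ge c)$. We eliminate $x$ by substituting each of these values into the other constraints, or by dropping the constraints on $x$ if there is no such value. There are finitely many left members on two variables, so the VC dimension is finite. For example, DBMs can be extended exactly with $(x+y\le c)$ and $(x+y+z\le c)$, using $\mathcal{O}(n^3)$ constants.

\section{Extensions and Future Work}

\subsubsection{One-Sided Integer Domains.}
Theorem~\ref{thm:int} does not say which one-sided domains are succinct. Theorem~\ref{thm:vc} describes those of finite VC dimension on two variables, and only through their scaling limits. A description of their elements up to equality remains open.

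\subsubsection{Domains Without DBMs.}
Our proofs use difference constraints throughout. Intervals, congruences and affine equalities lie outside the classification, and it would be interesting to extend it to cover them.

\subsubsection{Approximate Forget.}
A domain can avoid our lower bounds by losing information when it eliminates a variable. We do not know the best trade-off between the size of a domain and the amount that it must lose.

\section{Conclusion}

We have determined how far DBMs can be extended while keeping intersection and forget exact. For symmetric integer domains, there is no encoding size between quadratic and exponential, and every succinct domain fits inside a domain of periodic octagons. For symmetric, scale-invariant domains over the rationals and reals, the convex possibilities are, up to limits, two-variable inequalities with slopes in a group and general polyhedra. A succinct integer domain that goes beyond periodic octagons must therefore be one-sided or give up one of the two exact operators.

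\end{document}
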